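# Optimal compressed sensing and denoising of monotone signals: an entropy law for the change points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation minimization recovers a monotone signal in $\mathbb R^N$ with $k$ constant segments, of lengths $l_1,\dots,l_k$, from a number of Gaussian measurements of order $k+\sum_j\log l_j$. We determine how the best possible method depends on the lengths. The mean of the $\log l_j$ is replaced by the empirical entropy $H$ of the integers $\lfloor\log_2 l_j\rfloor$. For every list of lengths the minimax denoising risk has order $k(1+H)$, and it is asymptotic to $2kH$ as $H\to\infty$. The number of measurements needed for stable recovery has the same order, up to an additive $\log\log N$. Without monotonicity, the entropy is replaced by the absolute deviation of the $\log l_j$ from their median. A polynomial-time algorithm that knows nothing about the lengths attains these measurement bounds up to an additive $\log N$. It needs $O(k\log\log(16N/k))$ measurements for any monotone signal, and $O(k+\log\log N)$ when the change points are uniformly random.

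## 1 Introduction

Let $x_0$ be an unknown signal in a known cone $\mathcal S\subset\mathbb R^N$. We study its reconstruction from either of the observations

$$b=A(x_0+z),\tag{CS}$$

$$y=x_0+\sigma g,\qquad g\sim\mathcal N(0,I_N).\tag{DN}$$

In (CS), $A$ is a random $m\times N$ matrix and $z$ is an arbitrary perturbation. A matrix and a decoder are *$\Gamma$-stable* if, for each fixed $x_0\in\mathcal S$ and $z$, we have $\|\hat x(A,b)-x_0\|\le\Gamma\|z\|$ with probability at least $0.9$. Let $m^*(\mathcal S)$ be the least $m$ for which a $10$-stable pair exists. For (DN), let

$$R(\mathcal S)=\inf_{\hat x}\sup_{x_0\in\mathcal S}\sigma^{-2}\,\mathbb E\|\hat x(y)-x_0\|^2 .$$

This does not depend on $\sigma$, so we take $\sigma=1$.

For a monotone signal with segment lengths $l_j$, Pnevmatikakis (2017) located the phase transition of total variation minimization over monotone signals. It occurs at the sum of the harmonic numbers $H_{l_j}$, with the first and last segments counted as one. This sum has order $k+\sum_j\log l_j$. We ask how the intrinsic quantities $m^*$ and $R$ depend on the lengths.

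A *partition* divides $[N]=\{1,\dots,N\}$ into intervals, called *cells*. It *carries* $x$ if $x$ is constant on each cell. The *scale* of a length $l$ is $s(l)=\lfloor\log_2l\rfloor$, and there are $L=s(N)+1$ possible scales. Fix $2\le k\le N$ and positive integers $\ell=(l_1\ge\dots\ge l_k)$ with sum $N$. We consider three classes.

- $\mathcal P(\ell)$ consists of the signals carried by a partition into $k$ cells whose lengths, in some order, agree with $l_1,\dots,l_k$ within a factor of $2$.
- $\mathcal M(\ell)$ consists of the nondecreasing signals in $\mathcal P(\ell)$.
- $\mathcal M_k$ consists of all nondecreasing signals with at most $k$ segments.

Let $n_s$ be the number of $l_j$ of scale $s$, and set

$$\mathcal E(\ell)=\sum_sn_s\log\frac k{n_s},\qquad \Delta(\ell)=\min_{\mu\in\mathbb R}\sum_{j=2}^k|\log l_j-\mu| .$$

Throughout, $(\mathcal S,\kappa)$ denotes any of the pairs

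$$\big(\mathcal M(\ell),\ \mathcal E(\ell)\big),\qquad\big(\mathcal P(\ell),\ \Delta(\ell)\big),\qquad\big(\mathcal M_k,\ (k-1)\log\log_2(2N/k)\big).\tag{1}$$

Theorems 3.6 and 4.2 show that

$$R(\mathcal S)\asymp k+\kappa,\qquad R(\mathcal S)\sim2\kappa\ \text{ as }\kappa/k\to\infty,\qquad k+\kappa\lesssim m^*(\mathcal S)\lesssim k+\kappa+\log L .$$

Theorem 3.7 gives the polynomial-time algorithm. The table compares the numbers of measurements, up to constants, for $k\ge\log N$ and large $N/k$.

| Segment lengths | Total variation, monotone | Optimal, monotone | Optimal, any signs |
|---|---|---|---|
| equal, or uniformly random | $k\log(N/k)$ | $k$ | $k$ |
| half equal to $1$, half about $2N/k$ | $k\log(N/k)$ | $k$ | $k\log(N/k)$ |
| spread evenly over the scales | $k\log(N/k)$ | $k\log\log(N/k)$ | $k\log(N/k)$ |

## 2 Basic tools

The letters $c,C$ denote positive absolute constants, and $C_\theta$ depends only on $\theta$. The Euclidean unit ball is $B$.

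**Definition 2.1 (Width and mean squared error).** The Gaussian width of a bounded set $T$ is $w(T)=\mathbb E\sup_{h\in T}|\langle g,h\rangle|$. For a random vector $X$, we write $\operatorname{mmse}(X\mid W)=\mathbb E\|X-\mathbb E[X\mid W]\|^2$.

**Fact 2.2 (Gaussian concentration; Boucheron et al., 2013).** If $\Phi,\Phi_1,\dots,\Phi_M$ are $\rho$-Lipschitz functions of $g$, then for $t\ge0$

$$\mathbb P(\Phi\ge\mathbb E\Phi+t)\le e^{-t^2/2\rho^2},\qquad\mathbb E\max_i\Phi_i\le\max_i\mathbb E\Phi_i+\rho\sqrt{2\log M}.$$

**Theorem 2.3 (Matrix deviation; Liaw et al., 2017).** Let $A$ have independent $\mathcal N(0,1/m)$ entries and let $T\subset\rho B$. With probability at least $1-2e^{-u^2}$,

$$\sup_{h\in T}\big|\,\|Ah\|-\|h\|\,\big|\le C\,\frac{w(T)+u\rho}{\sqrt m}.$$

**Theorem 2.4 (Information and estimation; Guo et al., 2005).** Let $X$ take finitely many values, and let $Y_t=\sqrt t\,X+g$ with $g$ independent of $(X,W)$. Then $2I(X;Y_t\mid W)=\int_0^t\operatorname{mmse}(X\mid Y_u,W)\,du$. The integrand is nonincreasing, so

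$$t\operatorname{mmse}(X\mid Y_t,W)\le2I(X;Y_t\mid W)\le t\operatorname{mmse}(X\mid W).\tag{2}$$

**Theorem 2.5 (Minimax theorem; Johnstone, 2019, Ch. 4).** $R(\mathcal S)$ is the supremum of $\operatorname{mmse}(X\mid X+g)$ over random vectors $X$ with finitely many values, all in $\mathcal S$.

We also use Gibbs' inequality. For every probability distribution $\pi$ on the integers,

$$\mathcal E(\ell)\le\sum_j\log\big(1/\pi_{s(l_j)}\big).\tag{3}$$

Let $\mu$ be a minimizer in the definition of $\Delta$. Put half the mass of $\pi$ at $s(l_1)$, and spread the rest proportionally to $e^{-\theta|s\log2-\mu|}$. This gives

$$\mathcal E(\ell)\le\theta\Delta(\ell)+C_\theta k\qquad(0<\theta\le1).\tag{4}$$

## 3 Measurements for the recovery of sparsely varying signals

### 3.1 Computation of the local width

Fix a sequence of scales $s_1,\dots,s_k$ and a partition $\mathcal Q$ with at most $k$ cells. The associated *elementary cone of order $k$* consists of the signals that

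- are carried by some partition whose cells, from left to right, have scales $s_1,\dots,s_k$, and
- are monotone, in either direction, on each cell of $\mathcal Q$.

The next lemma is the main estimate. Once the scales of the segments are known, the unknown positions of the change points cost only a constant each.

**Lemma 3.1.** Let $\mathcal C$ be an elementary cone of order $k\le K$, and let $y$ be any signal with at most $K$ segments. Then $w\big((\mathcal C-y)\cap rB\big)\le Cr\sqrt K$ for all $r>0$.

*Proof.* Let $\mathcal J$ be the common refinement of $\mathcal Q$ and the segments of $y$, and put $p=3K\ge k+|\mathcal J|$. By rescaling $y$ we may assume $r^2=p$. Take $x\in\mathcal C$, with cells $I_1,\dots,I_k$ of the prescribed scales, such that $h=x-y$ has $\|h\|^2\le p$. Put $\epsilon_j=\lceil\sum_{i\in I_j}h(i)^2\rceil$, so that $\sum_j\epsilon_j\le2p$.

*Step 1: decomposition.* On each $J\in\mathcal J$ the vector $h$ is monotone. Its positive part is nonincreasing away from one end of $J$, and its negative part is nonincreasing away from the other. Hence $h=\sum_a\pm f_a$, where $a$ runs over the two ends of every $J$. The $f_a$ are nonnegative and have disjoint supports.

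Fix $a$ and number the points of $J$ as $1,\dots,|J|$, starting from that end. Let $d_1<\dots<d_t=|J|$ be the last points of the successive nonempty sets $I_j\cap J$. Then

$$f_a=\sum_{i=1}^t\alpha_i\mathbf 1_{[1,d_i]},\qquad\alpha_i\ge0.$$

*Step 2: the first scale.* Let $I_j$ contain the point $1$, and write $s=s_j$. We choose an integer $\tau_1\ge s(d_1)$ according to three cases.

(i) If $t=1$, take $\tau_1=s(|J|)$. Then $f_a(1)^22^{\tau_1}\le\|f_a\|^2$.

(ii) If $t\ge2$ and $d_1\ge2^{s-1}$, take $\tau_1=s$. Then $f_a(1)^22^{\tau_1}\le2\epsilon_j$.

(iii) If $t\ge2$ and $d_1<2^{s-1}$, then $I_j$ contains the set $G$ of the $2^{s-1}$ points just outside $J$ at the end $a$. Write $\bar y_G$ and $\bar h_G$ for averages over $G$, and put $\beta=\bar y_G-y|_J$. For our fixed $y$, this number depends only on $a$ and $s$. Since $x$ is constant on $I_j$,

$$h(1)-\beta=\bar h_G,\qquad\bar h_G^2\le2^{1-s}\epsilon_j,\qquad h(1)^2d_1\le\epsilon_j .$$

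It follows that $\beta^2d_1\le4\epsilon_j$. Let $\tau_1$ be the largest integer $\tau\le s$ with $\beta^22^\tau\le4\epsilon_j$. Then $\tau_1\ge s(d_1)$, and

$$f_a(1)^22^{\tau_1}\le2\beta^22^{\tau_1}+2\bar h_G^22^s\le12\epsilon_j .$$

In cases (ii) and (iii), the endpoint of $I_j$ facing away from $a$ lies in $J$. So each $j$ occurs in these cases for at most two ends $a$.

*Step 3: the other scales.* Put $\tau_i=\max(\tau_1,s(d_i))$, and let $F$ be the set of all pairs $(a,\tau_i)$. At most $p$ of the sets $I_j\cap J$ are nonempty, so $|F|\le2p$.

We claim that at most $96^p$ different sets $F$ arise. There are at most $3^p$ patterns of intersections between the $I_j$ and the cells of $\mathcal J$, and at most $8^p$ vectors $(\epsilon_j)$. Given these, one bit distinguishes (ii) from (iii) and determines $\tau_1$. For $1<i<t$, the difference $d_i-d_{i-1}$ is the length of a whole cell, whose scale $s'$ is known. Therefore

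$$\tau_i-\max(\tau_{i-1},s')\in\{0,1\},$$

and one more bit determines $\tau_i$. Finally $\tau_t=\max(\tau_1,s(|J|))$ is already determined. At most $2p$ bits are used, which proves the claim.

*Step 4: the Gaussian bound.* For $\tau\ge0$ define, in the numbering that starts from $a$,

$$Z_{a,\tau}=2^{-\tau/2}\max_{d<2^{\tau+1},\,d\le|J|}\big|g(1)+\dots+g(d)\big|,\qquad\gamma_{a,\tau}=2^{\tau/2}\sum_{i:\,\tau_i=\tau}\alpha_i .$$

Then $|\langle g,h\rangle|\le\sum_F\gamma_{a,\tau}Z_{a,\tau}$.

If $\tau_i>\tau_1$, then $d_i\ge2^{\tau_i}$. All terms in the expansion of $f_a$ are nonnegative, so $\sum_{\tau>\tau_1}\gamma_{a,\tau}^2\le\|f_a\|^2$. Also $\gamma_{a,\tau_1}^2\le f_a(1)^22^{\tau_1}$. Step 2 now gives $\sum_F\gamma_{a,\tau}^2\le2\|h\|^2+24\sum_j\epsilon_j\le50p$. Hence

$$|\langle g,h\rangle|\le\sqrt{50p}\;\Phi_F(g),\qquad\Phi_F=\Big(\sum_FZ_{a,\tau}^2\Big)^{1/2}.$$

Doob's inequality gives $\mathbb EZ_{a,\tau}^2\le8$, so $\mathbb E\Phi_F\le4\sqrt p$.

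Let $u_q$ be the norm of $g$ on the points of $J$ numbered in $[2^q,2^{q+1})$. Then $Z_{a,\tau}\le\sum_{q\le\tau}2^{(q-\tau)/2}u_q$, and Young's convolution inequality gives $\sum_\tau Z_{a,\tau}^2\le12\sum_qu_q^2$. Summing over the ends shows that the seminorm $\Phi_F$ is $5$-Lipschitz. By Step 3 and Fact 2.2, $\mathbb E\max_F\Phi_F\le C\sqrt p$. The width is thus at most $Cp$. ∎

**Lemma 3.2.** For $0<\theta\le1$, each class $\mathcal S$ in (1) lies in a union of $M$ elementary cones of order $k$, where $\log M\le(1+\theta)\kappa+C_\theta k$.

*Proof.* For the monotone classes we take $\mathcal Q=\{[N]\}$ and count scale sequences. A factor of $2$ changes a scale by at most one. So $\mathcal M(\ell)$ and $\mathcal P(\ell)$ involve at most $3^kk!/\prod_sn_s!\le3^ke^{\mathcal E(\ell)}$ sequences.

For $\mathcal M_k$, put $\lambda=\log_2(N/k)$. The index and scale of a longest cell can be chosen in at most $k(\log_2k+2)$ ways. By Jensen's inequality the other $k-1$ scales have sum at most $(k-1)\lambda$. They can be chosen in at most $(e(1+\lambda))^{k-1}$ ways.

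For $\mathcal P(\ell)$ we must also choose $\mathcal Q$. Let the cells be $(t_{j-1},t_j]$, and let $q_j$ be the least multiple of $2^{s_j}$ that is at least $t_{j-1}$. Then $q_1=0$ and $t_{j-1}\le q_j<t_j$. Let $\mathcal Q$ have the cells $(q_j,q_{j+1}]$, with $q_{k+1}=N$. The signal has at most one jump in each of them, so it is monotone there.

Fix the scales. There are at most two choices of $q_k$. Given a neighbor $q_i$ with $i=j\pm1$, there are at most $5\cdot2^{(s_i-s_j)_+}$ choices of $q_j$. Working from both ends toward any index $j^*$, the number of partitions $\mathcal Q$ is at most

$$5^k\prod_{j<j^*}2^{(s_j-s_{j+1})_+}\prod_{j>j^*}2^{(s_j-s_{j-1})_+}.\tag{5}$$

Take $j^*$ to be the cell matched with $l_1$. Up to an additive constant, the logarithm of each factor in these products is $(\log l-\log l')_+$ for two entries $l,l'$ of $\ell$. This vanishes if $l'$ is the entry $l_1$. Otherwise it is at most $(\log l-\mu)_++(\mu-\log l')_+$. The entry $l_1$ never occurs as $l$, and every other entry occurs at most once in each role. So the logarithm of (5) is at most $\Delta(\ell)+Ck$, and (4) finishes the proof. ∎

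### 3.2 Least favorable signals

**Lemma 3.3.** For $0<\theta<1/2$ there is $v_0\ge2$ with the following property. Let $X=\bar x+\Psi\xi$, where $\bar x$ is fixed and the eigenvalues of $\Psi^\top\Psi$ lie in $[1-\theta,1]$. Suppose that the coordinates of $\xi$ are divided into *slots*, each with a fixed number $v\ge v_0$, such that

- exactly one coordinate of the slot is nonzero, and it equals $\mu=\sqrt{2(1-\theta)\log v}$;
- given all other slots, this coordinate is uniform among $v$ candidates.

Let $V=\|\xi\|^2$, which is deterministic. Then $\|X-\bar x\|^2\le V$ and $\operatorname{mmse}(X\mid X+g)\ge(1-\theta)^2V$.

*Proof.* The first bound follows from $\|\Psi\|\le1$. For the second, $X+g$ can be simulated from $\xi+g'$, with $g'$ standard normal, by applying $\Psi$ and adding an independent $\mathcal N(\bar x,I-\Psi\Psi^\top)$ vector. Thus

$$\operatorname{mmse}(X\mid X+g)\ge(1-\theta)\operatorname{mmse}(\xi\mid\xi+g').$$

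The error in one slot can only decrease if the other slots are revealed. It then equals $\mu^2(1-\mathbb EP)$, where $P$ is the posterior probability of the true candidate $i$. By Bayes' formula,

$$P\le\frac{e^{\mu g'(i)}}{\#\{\text{candidates }j\ne i:\ g'(j)\ge\mu\}}.$$

As $v\to\infty$, the numerator is $v^{o(1)}$ in probability, and the denominator is binomial with mean $v^{\theta-o(1)}$. Since $P\le1$, we get $\mathbb EP\le\theta$ for large $v$. ∎

**Lemma 3.4.** Let $(\mathcal S,\kappa)$ be as in (1) and let $0<\theta<1$. There are a random signal $X$ with finitely many values in $\mathcal S$, a point $\bar x$ and a number $V\ge0$ such that

$$\|X-\bar x\|^2\le V,\qquad\operatorname{mmse}(X\mid X+g)\ge(1-\theta)V,\qquad V\ge(2-\theta)\kappa-C_\theta k .$$

*Proof.* It suffices to construct, for small $\theta$, a signal as in Lemma 3.3 with $V\ge(2-C\theta)\kappa-C_\theta k$.

*The class $\mathcal P(\ell)$.* Put $u=\lfloor(k-1)/2\rfloor$ and $d_j=l_{k+1-j}$. Then $\Delta(\ell)=\sum_{j\le u}\log(l_{j+1}/d_j)$. Lay out cells of lengths $l_1,d_1,l_2,\dots,d_u,l_{u+1}$, followed by the remaining length if there is one.

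Independently for each $j$, shift the cell of length $d_j$ to the right by a uniform multiple of $d_j$ in $[0,l_{j+1}/2]$. There are $v_j\ge l_{j+1}/(2d_j)$ possible positions. All possible positions of all these cells are disjoint, and the other cells keep their lengths within a factor of $2$.

Each $j$ with $v_j\ge v_0$ defines a slot, whose columns in $\Psi$ are the normalized indicators of the positions. With $\bar x=0$ we obtain $X\in\mathcal P(\ell)$ and $V\ge2(1-\theta)\Delta(\ell)-C_\theta k$.

*Blocks for the monotone classes.* Put $r=\lceil1/\theta\rceil$, and choose an integer $p\ge2$ with $2\sum_{j\ge1}2^{-(p-1)j/2}\le\theta/2$. Call a set of lengths *lacunary* if consecutive ones have ratio at least $2^{p-1}$.

We will divide $[N]$ into fixed intervals, called blocks. The columns of $\Psi$ belonging to a block are

$$\psi_d=\big((1+\theta/2)\,d\big)^{-1/2}\,\mathbf 1_{\{\text{last }d\text{ points of the block}\}},$$

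with $d$ in a lacunary set. For $d'<d$ we have $\langle\psi_d,\psi_{d'}\rangle=\sqrt{d'/d}\,/(1+\theta/2)$. By Gershgorin's theorem the eigenvalues of $\Psi^\top\Psi$ lie in $[1-\theta,1]$. We let $\bar x$ be constant on each block and increase by $\sqrt V$ from one block to the next. Then $X$ is nondecreasing.

*The class $\mathcal M(\ell)$.* Order the multiplicities as $n_{(1)}\ge n_{(2)}\ge\cdots$. Divide the entries of $\ell$ into layers, where layer $t$ takes one length from each scale with $n_s\ge t$. If layer $t$ has $q_t$ elements, then

$$\sum_tq_t\log q_t\ge\sum_t\log q_t!=\sum_in_{(i)}\log i\ge(1-\theta)\mathcal E(\ell)-C_\theta k .$$

The last step is (3), with mass proportional to $i^{-1-\theta}$ on the $i$-th most frequent scale. Split each layer according to the residue of the scale modulo $p$. This gives lacunary *families*. By convexity, their sizes $q$ still satisfy

$$\sum q\log q\ge(1-\theta)\mathcal E(\ell)-C_\theta k .\tag{6}$$

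Consider a family of size $q$, and put $v=\lfloor q/(r(r+2))\rfloor$. If $v+1<v_0$, give it one block, of the family's total length, with no slots. Such a family has $q\log q\le C_\theta q$.

Otherwise, call its $rv$ largest lengths *hosts*. Divide the next $r(r+1)v$ lengths, in decreasing order, into $r$ *pools* of size $(r+1)v$. Make one block for each host, of the same length as the host. Then enlarge the largest of these blocks by the sum of all non-host lengths of the family. The blocks now have the same total length as the family.

Independently for each pool, assign distinct lengths from it to the $rv$ blocks, uniformly at random. Each pair of a block and a pool is a slot, and the assigned length $d$ selects the column $\psi_d$. Given the other slots, $d$ is uniform among $v+1$ candidates.

We check that $X\in\mathcal M(\ell)$. Suppose a block receives $d_1>\dots>d_r$, and put $d_{r+1}=0$. It ends with cells of lengths $d_a-d_{a+1}\in[d_a/2,d_a]$, which we match with the $d_a$. If the block was not enlarged and has host $l$, its initial constant stretch has length $l-d_1\in[l/2,l]$. In the enlarged block, we cut from the initial stretch one cell for each unassigned non-host length. By lacunarity the non-host lengths sum to at most $l$, so the remainder has length in $[l,2l]$. Every entry of the family is thus matched.

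The family has $r^2v\ge(1-2\theta)q-r^2$ slots, and $\log(v+1)\ge\log q-C_\theta$. It contributes at least $(2-C\theta)q\log q-C_\theta q$ to $V$. Summing over the families and using (6) gives the claim.

*The class $\mathcal M_k$.* Put $v=\lfloor\log_2(N/k)/(pr)\rfloor$. If $v<v_0$, then $\kappa\le C_\theta k$ and we take $V=0$. Otherwise divide the lengths $1,2^p,\dots,2^{(rv-1)p}$ into $r$ pools of size $v$.

Make $u=\lceil k/(r+1)\rceil$ blocks of length at least $\lfloor N/k\rfloor$. Distribute $k-u\ge(1-\theta)(k-1)$ slots among them, at most $r$ to a block, with different pools within a block. Each slot draws its length uniformly and independently from its pool. Then $X$ has at most $k$ segments, and $V\ge2(1-\theta)^2(k-1)\log v$, as required. ∎

### 3.3 The optimal number of measurements

A closed nonempty set $\mathcal T\subset\mathbb R^N$ is a *model of size $K$* if

- membership in $\mathcal T$ depends only on the signs, in $\{-,0,+\}$, of the increments $x(i+1)-x(i)$, and
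- $\mathcal T$ lies in a union of at most $e^K$ elementary cones of order at most $K$.

Let $\Pi_{\mathcal T}$ return a nearest point of $\mathcal T$. Given $b=Ax_0+e$, consider the iteration

$$x^{(0)}=0,\qquad x^{(t+1)}=\Pi_{\mathcal T}\big(x^{(t)}+A^\top(b-Ax^{(t)})\big).\tag{7}$$

**Lemma 3.5.** Let $\mathcal T$ be a model of size $K$ and let $x_0\in\mathcal T$. Let $A$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge C(K+\log L)$. With probability at least $1-2e^{-cm}$, for all $e$ and $t$,

$$\|x^{(t)}-x_0\|\le2^{-t}\|x_0\|+5\|e\|.\tag{8}$$

*Proof.* We first bound the width of $U=\{(x-x_0)/\|x-x_0\|:x\in\mathcal T,\ x\ne x_0\}$. Given $x$, choose $i\in\mathbb Z$ so that $h=2^{-i}(x-x_0)$ has $1/2<\|h\|\le1$.

Let $y_i$ start at $0$ and have the increments of $2^{-i}x_0$, clipped to $[-2,2]$. The increments of $h$ are smaller than $2$ in absolute value. Hence $y_i+h$ has the same increment signs as $x$, and it belongs to $\mathcal T$.

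Obtain $y_i'$ from $y_i$ by setting to zero the increments smaller than $N^{-2}$ in absolute value. Then $\|y_i-y_i'\|\le N^{-1/2}$, so

$$h\in\big((\mathcal T-y_i')\cap2B\big)+N^{-1/2}B .$$

As $i$ runs through $\mathbb Z$, fewer than $K$ increments of $y_i'$ ever change, and each changes at most $CL$ times. So there are at most $CKL$ distinct signals $y_i'$, each with at most $K$ segments. Since $w(N^{-1/2}B)\le1$, Lemma 3.1 and Fact 2.2 give $w(U)\le C\sqrt{K+\log L}$.

Apply Theorem 2.3 to $\{u\pm u':u,u'\in U\}$. With the stated probability, the deviation on this set is at most $1/10$. By polarization,

$$|\langle u,(I-A^\top A)u'\rangle|\le\tfrac14,\qquad\|Au\|\le1.05\qquad(u,u'\in U).$$

Put $h_t=x^{(t)}-x_0$. Comparing $x^{(t+1)}$ with the competitor $x_0$ in (7) gives

$$\|h_{t+1}\|^2\le2\big\langle h_{t+1},(I-A^\top A)h_t+A^\top e\big\rangle .$$

Thus $\|h_{t+1}\|\le\frac12\|h_t\|+2.1\|e\|$, which implies (8). ∎

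**Theorem 3.6.** For each pair in (1),

$$c(k+\kappa)\le m^*(\mathcal S)\le C(k+\kappa+\log L).$$

Gaussian matrices attain the upper bound. More generally, every $\Gamma$-stable pair has $m\ge c(k+\kappa)/\log(2+\Gamma)$.

*Proof.* By Lemma 3.2, $\mathcal S$ is a model of size $C(k+\kappa)$. Apply Lemma 3.5 with $e=Az$, and return a limit point of the iterates. Since $\|Az\|\le2\|z\|$ with probability at least $1-e^{-m/2}$, the upper bound follows.

For the lower bound, note that $\mathcal S$ contains a $k$-dimensional ball. If $m<k$ and $x_0$ is uniform on this ball, its conditional law given $(A,Ax_0)$ has no atoms. Stability at $z=0$ therefore forces $m\ge k$.

We may assume $\Gamma\ge1$. Take $X$ from Lemma 3.4 with $\theta=1/4$. Its covariance $\Sigma$ has trace at most $V$. Independently of $X$ and $A$, draw $z\sim\mathcal N(0,\Sigma/(10\Gamma^2))$, and let $W=(A,A(X+z))$. Given $A$, whitening on the range of $A\Sigma A^\top$ yields a Gaussian channel of dimension at most $m$ with signal-to-noise ratio $10\Gamma^2$. Hence

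$$2I(X;W)\le m\log(1+10\Gamma^2).$$

Project the decoder's output onto $\bar x+\sqrt VB$. The squared error is at most $\Gamma^2\|z\|^2$ when the decoder succeeds, and at most $4V$ otherwise. So $\operatorname{mmse}(X\mid W)\le V/10+4V/10=V/2$. With $Y=X+g$, two applications of (2) give

$$\tfrac34V\le\operatorname{mmse}(X\mid Y)\le2I(X;Y)\le2I(X;W)+2I(X;Y\mid W)\le m\log(1+10\Gamma^2)+\tfrac12V .$$

Combine this with $V\ge\kappa-Ck$ and $m\ge k$. ∎

### 3.4 A polynomial-time algorithm

We now build a model that does not depend on $\ell$ and has a computable projection.

A *price list* consists of a set of $\nu\ge1$ scales from $\{0,\dots,L-1\}$, with positive integer weights $\omega_s$ whose sum is at most $2\nu$. A cell of scale $s$ has price $\lceil\log_2(4\nu/\omega_s)\rceil$ if $s$ is listed, and infinite price otherwise. The list itself has a *fee* of $\lceil\nu\log_2(eL/\nu)\rceil$.

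Let $\mathcal A_K$ consist of the nondecreasing signals carried by a partition whose total price plus fee is at most $K$ for some list. Let $\mathcal B_K$ consist of all signals carried by a partition, with any number $k$ of cells, whose successive scales satisfy

$$k+\sum_j|s_{j+1}-s_j|+\log_2L\le K.$$

**Theorem 3.7.** Let $A$ have independent $\mathcal N(0,1/m)$ entries. Run (7) with $\mathcal T=\mathcal A_K\cup\mathcal B_K$ and $K=\lfloor cm\rfloor$. Each iteration takes a number of arithmetic operations polynomial in $N$ and $m$.

Suppose $x_0$ is carried by a partition into $k$ cells, with lengths $\ell$ and successive scales $s_1,\dots,s_k$, of which $\nu$ are distinct. Then (8) holds with probability at least $1-2e^{-cm}$ under either of these conditions:

(a) $x_0$ is nondecreasing and $m\ge C\big(k+\mathcal E(\ell)+\nu\log(eL/\nu)\big)$;

(b) $m\ge C\big(k+\sum_j|s_{j+1}-s_j|+\log L\big)$.

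In particular, $m\ge C(k+\kappa+\log N)$ suffices for each signal in $\mathcal M(\ell)$ or $\mathcal P(\ell)$.

*Proof.* *Size of the model.* A list with fee at most $K$ has $\nu\le K$ and $\binom L\nu\le2^K$, and its weights can be chosen in at most $4^\nu$ ways. So there are at most $K8^K$ such lists. Each satisfies $\sum_s2^{-\mathrm{price}(s)}\le1/2$. It therefore admits at most $2^K$ scale sequences of total price at most $K$, each with at most $K$ terms.

For $\mathcal B_K$, the first scale has $L\le2^K$ choices and the sequence of differences has at most $C^K$. By (5), each scale sequence needs at most $10^K$ partitions $\mathcal Q$. Thus $\mathcal T$, when nonempty, is a model of size $CK$, and $K\ge\log_2L$. Lemma 3.5 applies if $c$ is small enough.

*Membership.* Under (b), $x_0\in\mathcal B_K$. Under (a), list the occupied scales with weights $\omega_s=\lceil\nu n_s/k\rceil$. The total price is at most $\mathcal E(\ell)/\log2+3k$, so $x_0\in\mathcal A_K$.

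For the last assertion of the theorem, we have $\nu\log(eL/\nu)\le L$, and changing the lengths by factors of at most $2$ changes $\mathcal E$ by at most $k\log3$. For $\mathcal P(\ell)$, the triangle inequality through the median gives $\sum_j|s_{j+1}-s_j|\le C(k+\Delta(\ell)+\log N)$.

*Projection.* A nearest point of $\mathcal B_K$ averages the data on the cells of an admissible partition. Dynamic programming finds the best partition. Its state consists of the current endpoint, the last scale and the budget used.

For $\mathcal A_K$ we try all lists, of which there are at most $5^L=N^{O(1)}$. Given a list, first compute by dynamic programming the least total price $P(l)$ of a partition of an interval of length $l$, for every $l\le N$. A nondecreasing signal is admissible exactly when the values of $P$ on its maximal constant runs sum to at most $K$ minus the fee.

The levels of a nearest point on its maximal runs increase strictly, so they can be perturbed freely. They must therefore equal the averages of the data on those runs. It remains to minimize the residual sum of squares over partitions with increasing averages and admissible total $P$. This is a dynamic program whose state consists of the two endpoints of the last run and the budget used. ∎

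When $e=0$, recovery can be made exact. Let $a$ be the smallest absolute jump of $x_0$. Once $2^{-t}\|x_0\|<a/2$, the at most $K$ segments of $x^{(t)}$ carry $x_0$. Almost surely $A$ is injective on the signals carried by any one partition with at most $m$ cells. Least squares on these segments then returns $x_0$.

### 3.5 Worst and average locations of the change points

**Corollary 3.8.**

(i) For every signal in $\mathcal M_k$, the algorithm of Theorem 3.7 succeeds with $m\ge Ck\log\log(16N/k)$. This is the order of $m^*(\mathcal M_k)$ for all $2\le k\le N$.

(ii) Let the $k-1$ change points be uniformly random. With probability at least $0.99$ over their locations, $\mathcal E(\ell)+\Delta(\ell)\le Ck$ and the algorithm succeeds with $m\ge C(k+\log L)$, for any fixed sizes and signs of the jumps.

*Proof.* (i) Put $\lambda=\log_2(N/k)$. The mean scale is at most $\lambda$, so (3) with a geometric distribution gives $\mathcal E(\ell)\le k\log(e(1+\lambda))$. Since $\nu\le k$ and $L\le k(1+\lambda)$, we also have $\nu\log(eL/\nu)\le k\log(e(1+\lambda))+k$. Thus (a) holds. Theorem 3.6 gives the matching lower bound.

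(ii) The length $l$ of any given segment has mean $N/k$, and

$$\mathbb P(l=t)=\binom{N-1-t}{k-2}\Big/\binom{N-1}{k-1}\le\frac kN .$$

Hence each tail of $\log(kl/N)$ beyond $u$ has probability at most $e^{-u}$, and $\mathbb E|\log(kl/N)|\le2$. With probability at least $0.99$ we have $\sum_j|\log(kl_j/N)|\le200k$. This implies (b) and $\Delta(\ell)\le Ck$, and (4) then bounds $\mathcal E(\ell)$. ∎

## 4 Optimal denoising

The leading constant comes from a general bound for unions of cones.

**Lemma 4.1.** If $\mathcal S$ lies in the union of cones $\mathcal C_1,\dots,\mathcal C_M$ with $R(\mathcal C_i)\le R_0$, then

$$\sqrt{R(\mathcal S)}\le\sqrt{2\log M}+\sqrt{R_0}.$$

*Proof.* Let $X$ take finitely many values in $\mathcal S$, and let $J$ be the first index with $X\in\mathcal C_J$. For $0<t<1$, put

$$Y'=\sqrt t\,X+g',\qquad Y''=\sqrt{1-t}\,X+g'',$$

with independent standard noises. The statistic $\sqrt t\,Y'+\sqrt{1-t}\,Y''$ is sufficient for $X$ and has the form $X+g$. By (2),

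$$\begin{aligned}(1-t)\operatorname{mmse}(X\mid X+g)&\le2I(X;Y''\mid Y')\\&\le2\log M+2I(X;Y''\mid Y',J)\\&\le2\log M+(1-t)\operatorname{mmse}(X\mid Y',J).\end{aligned}$$

Since each $\mathcal C_i$ is a cone, the last mean squared error is at most $R_0/t$. Theorem 2.5 gives $R(\mathcal S)\le\frac{2\log M}{1-t}+\frac{R_0}t$. Minimize over $t$. ∎

**Theorem 4.2.** For each pair in (1) and every $0<\theta<1$,

$$|R(\mathcal S)-2\kappa|\le\theta\kappa+C_\theta k\qquad\text{and}\qquad R(\mathcal S)\ge k .$$

Consequently $R(\mathcal S)\asymp k+\kappa$, and $R(\mathcal S)\sim2\kappa$ as $\kappa/k\to\infty$. In particular, uniformly in $k\ge2$,

$$R(\mathcal M_k)=(2+o(1))\,(k-1)\log\log(N/k)\qquad\text{as }N/k\to\infty.\tag{9}$$

*Proof.* Let $\mathcal C$ be an elementary cone of order $k$ and let $x_0\in\mathcal C$. The least squares error $h=\Pi_{\mathcal C}(x_0+g)-x_0$ satisfies $\|h\|^2\le2\langle g,h\rangle$. If $r/2<\|h\|\le r$, then $\langle g,h\rangle\ge r^2/8$. By Lemma 3.1 and Fact 2.2,

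$$\mathbb P(r/2<\|h\|\le r)\le\exp\big(-\tfrac12(r/8-C\sqrt k)^2\big)\qquad(r\ge8C\sqrt k).$$

Summing over dyadic $r$ gives $R(\mathcal C)\le Ck$. Lemmas 3.2 and 4.1, applied with a smaller $\theta$, now give $R(\mathcal S)\le(2+\theta)\kappa+C_\theta k$.

The matching lower bound follows from Lemma 3.4, since the minimax risk is at least every Bayes risk. Finally, $\mathcal S$ contains $k$-dimensional balls of arbitrarily large radius. Their minimax risks tend to $k$, so $R(\mathcal S)\ge k$. ∎

## 5 Discussion

The dependence on the change point locations was first computed in closed form by Pnevmatikakis (2017), for one convex program, using the statistical dimension of Amelunxen et al. (2014). Equally spaced change points are the hardest case for that program. Our results show that they are among the easiest for an optimal method, and that the intrinsic difficulty comes from the variety of the lengths. We also describe this dependence, for optimal methods, in the non-monotone case.

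For denoising, the closest work is Gao, Han and Zhang (2020), who proved $R(\mathcal M_k)\asymp k\log\log(16N/k)$. Equation (9) supplies the constant, and Theorem 4.2 gives the risk for every list of lengths. Two of their ideas are used here: maximal inequalities anchored at the true change points, and lower bounds built from steps at geometric distances. Lemma 3.1 adds that the relevant scales can be predicted from the segment lengths. Lemma 3.4 adds nested steps drawn without replacement, so that almost every jump contributes. Penalties that depend on segment lengths also appear in change point localization (Verzelen et al., 2023).

For compressed sensing, the best stable polynomial-time guarantee known to us is that of Xu and Fan (2021), which uses order $k\log(N/k)$ Gaussian measurements. Genzel, März and Seidel (2022) obtain order $k\log^2N$ for total variation minimization with separated jumps. Backurs et al. (2015) connect sparse recovery with doubling dimension and find iterated logarithms for the earth mover's distance, with a decoder whose running time is exponential in $k$.

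Several of our techniques are borrowed. Projecting onto a structured model follows Baraniuk et al. (2010), and the contraction argument in Lemma 3.5 follows Oymak, Recht and Soltanolkotabi (2018). The Gaussian channel bound in Theorem 3.6 follows Price and Woodruff (2011). The single-spike calculation in Lemma 3.3 is classical (Johnstone, 2019, Ch. 8).

Our recovery guarantees hold for each fixed signal, as do the phase transitions with which we compare them. We have not determined the constants in the measurement bounds, and the estimator that attains the denoising constant $2$ comes from the minimax theorem, so it is not explicit. The correspondence of Donoho, Johnstone and Montanari (2013) suggests that message passing with such a denoiser would recover monotone signals from $(2+o(1))k\log\log(N/k)$ measurements for large $k$ and $N/k$. We leave this open.

## References

Amelunxen, D., M. Lotz, M. B. McCoy, and J. A. Tropp (2014). Living on the edge: Phase transitions in convex programs with random data. *Information and Inference* 3.

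Backurs, A., P. Indyk, E. Price, I. Razenshteyn, and D. P. Woodruff (2015). Nearly-optimal bounds for sparse recovery in generic norms, with applications to $k$-median sketching. arXiv:1504.01076.

Baraniuk, R. G., V. Cevher, M. F. Duarte, and C. Hegde (2010). Model-based compressive sensing. *IEEE Trans. Inform. Theory* 56.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Donoho, D., I. Johnstone, and A. Montanari (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory* 59.

Gao, C., F. Han, and C.-H. Zhang (2020). On estimation of isotonic piecewise constant signals. *Annals of Statistics* 48. arXiv:1705.06386.

Genzel, M., M. März, and R. Seidel (2022). Compressed sensing with 1D total variation: Breaking sample complexity barriers via non-uniform recovery. *Information and Inference* 11. arXiv:2001.09952.

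Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, Stanford University.

Liaw, C., A. Mehrabian, Y. Plan, and R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer.

Oymak, S., B. Recht, and M. Soltanolkotabi (2018). Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inform. Theory* 64.

Pnevmatikakis, E. A. (2017). Compressed sensing and optimal denoising of monotone signals. arXiv:1701.00056.

Price, E. and D. P. Woodruff (2011). $(1+\epsilon)$-approximate sparse recovery. In *Proc. FOCS*.

Verzelen, N., M. Fromont, M. Lerasle, and P. Reynaud-Bouret (2023). Optimal change-point detection and localization. *Annals of Statistics* 51.

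Xu, S. and Z. Fan (2021). Iterative Alpha Expansion for estimating gradient-sparse signals from linear measurements. *J. R. Stat. Soc. B* 83. arXiv:1905.06097.
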